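\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{Loss of stationary points under a second-order sufficient
condition: an example with three controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider box-constrained problems in $L^2(0,1;\R^m)$ whose objective is
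a pointwise quadratic form plus a $C^2$ term with completely continuous
derivative. For $m=3$, we construct a quadratic problem at whose solution
the standard second-order sufficient condition holds, although arbitrarily
small linear perturbations leave no stationary point at all. Within this
class, three controls are necessary: for $m\le 2$, the same condition
yields perturbed stationary points and local convergence of the SQP method.

\medskip\noindent
\textbf{MSC:} 49K40, 49M15, 90C33
\end{abstract}

\section{Introduction}
In finite-dimensional nonlinear programming, the standard second-order
sufficient condition (SSC) and a unique multiplier are enough for the local
convergence of the SQP method, see \cite{Bonnans1994}. In function spaces,
the difficulty is the solvability of the subproblems. It is obtained from a
strong SSC in \cite{Alt1990}, and from a Tikhonov term together with strict
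complementarity in \cite{CasasMateos2025}. Strong metric subregularity gives
rates for iterates that exist, but does not provide them, see
\cite{CDK2018}. Wachsmuth \cite{Wachsmuth2022} showed that, under the
standard SSC, linearly perturbed problems need not have local minimizers.
His Hessian has the structure that is typical in optimal control: it is a
multiplication operator plus a compact operator.

However, the analysis in \cite{Bonnans1994} only needs \emph{stationary
points} of the subproblems, and the perturbed problems of
\cite{Wachsmuth2022} do have stationary points, namely $(t,u)=(h/2,0)$ in
the notation used there. We ask whether a Hessian of this structure allows
the stationary points to disappear as well. For the box-constrained problems
\eqref{eq:P} below, the answer depends on the number $m$ of controls. In
Section~\ref{sec:example}, we give a quadratic example with three
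nonnegative controls in which they do disappear. After adding a cubic term,
the SQP method cannot perform a single step from any feasible point other
than the solution. In Section~\ref{sec:positive}, we show that no such
example exists for $m\le2$, nor for any $m$ if the pointwise matrices are
positive semidefinite or have nonzero principal minors.

The example combines a variant of Alspach's fixed point free map
\cite{Alspach1981} with a maximum principle for the adjoint state, as used
in \cite{Wachsmuth2022}. The map is iterated along time intervals that
accumulate at the initial time, a device from Tsirelson's equation
\cite{Tsirelson1975}. The existence proof selects pointwise solutions of
nonzero index. This idea comes from the work of Bielawski and G\'orniewicz
\cite{BG1989} on implicit differential equations.

\section{Second-order sufficient conditions and stationary points}
\label{sec:positive}
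Let $X:=L^2(0,1;\R^m)$, identified with its dual, and let $U\subset\R^m$ be
a product of $m$ closed, possibly unbounded intervals with nonempty
interiors. We study the problem
\begin{equation}\label{eq:P}
\text{Minimize}\quad f(u):=\tfrac12\dual{Ru}{u}+g(u)
\quad\text{s.t. } u\in C:=\{u\in X\mid u(x)\in U\text{ a.e.}\}.
\end{equation}
Here, $R\in L^\infty(0,1;\R^{m\times m})$ has symmetric values and acts
pointwise. The function $g\colon X\to\R$ is twice continuously Fr\'echet
differentiable, and $g'$ is \emph{completely continuous}, i.e.,
$u_k\rightharpoonup u$ implies $g'(u_k)\to g'(u)$. As the derivative of a
compact map, each $g''(u)$ is a compact operator.

We write $\TT$ and $\NN$ for tangent and normal cones, and $B_\varepsilon$
for closed balls. A point $u\in C$ is \emph{stationary} if
$-f'(u)\in\NN_C(u)$ or, equivalently, $-f'(u)(x)\in\NN_U(u(x))$ a.e. We use
the same SSC as \cite{Wachsmuth2022}, see also
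\cite[Theorem~3.63]{BonnansShapiro2000}: the point $\bar u$ is stationary
and there are $\beta,\eta>0$ with
\begin{equation}\label{eq:SSC}
f''(\bar u)d^2\ge\beta\norm{d}^2
\qquad\text{for all } d\in\TT_C(\bar u)
\text{ with } f'(\bar u)d\le\eta\norm{d}.
\end{equation}
The SQP subproblem at $z\in X$ is
\begin{equation}\label{eq:QP}
\text{Minimize}\quad f'(z)(u-z)+\tfrac12f''(z)(u-z)^2
\quad\text{s.t. } u\in C.
\end{equation}
A matrix is called \emph{nondegenerate} if all its principal minors are
nonzero.

\begin{theorem}\label{thm:positive}
Let $\bar u$ satisfy the SSC for \eqref{eq:P}. Suppose that $m\le2$ or that
\begin{equation}\label{eq:ND}
\text{for a.a.\ $x$, the matrix $R(x)$ is positive semidefinite or
nondegenerate.}
\end{equation}
Then there is $\varepsilon>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $p\in X$ and $\norm{p}<\beta\varepsilon/2$, then
$f-\dual{p}{\cdot}$ has a stationary point $u$ on $C$ with
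$\norm{u-\bar u}\le2\beta^{-1}\norm{p}$.
\item[(b)] If $z\in B_\varepsilon(\bar u)$, then \eqref{eq:QP} has a
stationary point in $B_\varepsilon(\bar u)$, and every such point $u$
satisfies
\[
\norm{u-\bar u}
\le 2\beta^{-1}\norm{f'(\bar u)-f'(z)-f''(z)(\bar u-z)}
\le\tfrac12\norm{z-\bar u}.
\]
\end{enumerate}
\end{theorem}
By (b), the SQP method is well defined if it starts in
$B_\varepsilon(\bar u)$ and takes stationary points in this ball as
iterates. It converges superlinearly, and quadratically if $f''$ is locally
Lipschitz. The error estimates follow the usual pattern of
\cite{Bonnans1994}, so the issue is existence. We begin with a Legendre
condition.

\begin{lemma}\label{lem:legendre}
If $\bar u$ satisfies the SSC, then, for a.a.\ $x\in(0,1)$,
\begin{equation}\label{eq:legendre}
(v-\bar u(x))^\top R(x)(v-\bar u(x))\ge\beta\abs{v-\bar u(x)}^2
\qquad\forall v\in U.
\end{equation}
If, in addition, $m\le2$, then \eqref{eq:ND} holds.
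\end{lemma}
\begin{proof}
It is enough to treat a fixed $v$ from a countable dense subset of $U$. Set
$d:=v-\bar u$. If the claim fails for $v$, there are $\gamma<\beta$ and a
set $E$ of positive measure on which $d\neq0$ and
$d^\top Rd\le\gamma\abs{d}^2$. Choose $E_k\subset E$ with $0<\abs{E_k}\to0$
and let $d_k:=\chi_{E_k}d/\norm{\chi_{E_k}d}\in\TT_C(\bar u)$. Since
$d_k\rightharpoonup0$, we have $f'(\bar u)d_k\to0$ and
$g''(\bar u)d_k^2\to0$. Thus, \eqref{eq:SSC} applies for large $k$ and gives
the contradiction $\beta\le\gamma$.

The set $U-\bar u(x)$ contains a nonzero multiple of every coordinate
vector. Hence, the diagonal of $R(x)$ is positive. If $m\le2$ and $R(x)$ is
degenerate, then it has determinant zero and positive trace, so it is
positive semidefinite.
\end{proof}

Next, we solve the pointwise part of the optimality system in a way that is
continuous in $L^2$. We use the selection theorem of Bressan and Colombo
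\cite[Theorem~3]{BressanColombo1988}: a lower semicontinuous multifunction
from a separable metric space into $L^1(\Omega;\R^m)$, where $\Omega$
carries a finite nonatomic measure, has a continuous selection if its values
are nonempty, closed and decomposable. A set is decomposable if, with $u$
and $\tilde u$, it contains $\chi_Eu+(1-\chi_E)\tilde u$ for all measurable
$E$.

\begin{lemma}\label{lem:selection}
Let $\bar u\in C$, let $\Omega\subset(0,1)$ be measurable and set
$Y:=L^2(\Omega;\R^m)$. Suppose that $R(x)$ is nondegenerate and satisfies
\eqref{eq:legendre} for a.a.\ $x\in\Omega$. Then there is a continuous map
$\phi\colon Y\to Y$ with $\phi(0)=\bar u|_\Omega$ such that $u=\phi(w)$
takes values in $U$ and satisfies
\[
w-R(u-\bar u)\in\NN_U(u)\qquad\text{a.e.\ on }\Omega.
\]
\end{lemma}
\begin{proof}
Let $P_U$ be the projection onto $U$. For $\omega\in\R^m$ and a.a.\
$x\in\Omega$, the zeros of
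\[
F_{x,\omega}(v):=v-P_U\bigl(v+\omega-R(x)(v-\bar u(x))\bigr)
\]
are the points $v\in U$ with $\omega-R(x)(v-\bar u(x))\in\NN_U(v)$. Testing
this inclusion with $\bar u(x)$ and using \eqref{eq:legendre}, we get
\begin{equation}\label{eq:apriori}
\beta\abs{v-\bar u(x)}\le\abs{\omega}.
\end{equation}
There are at most $3^m$ zeros, cf.\ \cite{Murty1972}. Indeed, once the
active bounds are fixed, the remaining coordinates solve a linear system
whose matrix is a principal submatrix of $R(x)$. If we replace $R(x)$ by
$(1-t)R(x)+tI$ with $t\in[0,1]$, then \eqref{eq:apriori} persists with the
constant $\min\{\beta,1\}$. For $t=1$, the map is the translation
$v\mapsto v-P_U(\omega+\bar u(x))$. Consequently, $F_{x,\omega}$ has Brouwer
degree one on large balls, and the finite set $Z(x,\omega)$ of its zeros
with nonzero index is nonempty.

An open set $O\subset\R^m$ meets $Z(x,\omega)$ if and only if it contains an
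open ball $D$ with rational center and radius such that
\[
0\notin F_{x,\omega}(\partial D)
\qquad\text{and}\qquad
\deg(F_{x,\omega},D,0)\neq0.
\]
For fixed $D$, this is an open condition on $(R(x),\bar u(x),\omega)$.
Therefore, $Z(x,\cdot)$ is lower semicontinuous, and $x\mapsto Z(x,w(x))$ is
measurable for every $w\in Y$. Let $\ZZ(w)$ be the set of measurable
selections of the latter map. By \eqref{eq:apriori}, it is contained in
$L^1(\Omega;\R^m)$, and it is nonempty, closed and decomposable.

Let $w_k\to w$ in $Y$ and $u\in\ZZ(w)$. Choose $u_k\in\ZZ(w_k)$ such that
$u_k(x)$ is a point of $Z(x,w_k(x))$ nearest to $u(x)$. Every subsequence
has a further subsequence along which $w_k\to w$ a.e.\ with a majorant in
$L^2$. Along it, $u_k\to u$ a.e.\ by lower semicontinuity, and in $Y$ by
\eqref{eq:apriori} and dominated convergence. Thus, $\ZZ$ is lower
semicontinuous and has a continuous selection
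$\phi\colon Y\to L^1(\Omega;\R^m)$. The same domination argument shows that
$\phi$ is continuous into $Y$. Finally, \eqref{eq:apriori} gives
$\phi(0)=\bar u|_\Omega$.
\end{proof}

\begin{proposition}\label{prop:existence}
Let $\bar u\in C$ and assume \eqref{eq:ND} and \eqref{eq:legendre}. Let
$A(u)=R(u-\bar u)+G(u)$ with a completely continuous map $G\colon X\to X$,
and let $\varepsilon>0$. If $\dual{A(u)}{u-\bar u}>0$ for all $u\in C$ with
$\norm{u-\bar u}=\varepsilon$, then $-A(u)\in\NN_C(u)$ for some
$u\in C\cap B_\varepsilon(\bar u)$.
\end{proposition}
\begin{proof}
Let $\Omega_1$ be the set on which $R$ is positive semidefinite and let
$\Omega_2$ be its complement. The matrices $R_k:=R+k^{-1}\chi_{\Omega_1}I$
are nondegenerate and satisfy \eqref{eq:legendre}. We apply
Lemma~\ref{lem:selection} to $R_k$ separately on $\Omega_1$ and $\Omega_2$,
using on $\Omega_2$ the same selection $\phi$ for all $k$. This gives
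continuous maps $\phi_k\colon X\to C$. The homotopy
$H(t,u):=\phi_k(-tG(u))$ is continuous and compact on
$[0,1]\times B_\varepsilon(\bar u)$, and $H(0,\cdot)\equiv\bar u$. If
$u=H(t,u)$ and $d:=u-\bar u$ had norm $\varepsilon$, testing with $\bar u$
would give
\[
0\ge\dual{R_kd+tG(u)}{d}\ge(1-t)\beta\varepsilon^2+t\dual{A(u)}{d}>0.
\]
By the homotopy invariance of the Leray--Schauder degree, there is
$u_k=\phi_k(-G(u_k))$ in $C\cap B_\varepsilon(\bar u)$.

Along a subsequence, $u_k\rightharpoonup u\in C\cap B_\varepsilon(\bar u)$
and $G(u_k)\to G(u)$. On $\Omega_2$, the continuity of $\phi$ gives
$u=\phi(-G(u)|_{\Omega_2})$, and thus $-A(u)\in\NN_U(u)$ a.e.\ there. On
$\Omega_1$, we have
\[
\int_{\Omega_1}\bigl(R_k(u_k-\bar u)+G(u_k)\bigr)^\top(z-u_k)\dd x\ge0
\qquad\forall z\in C.
\]
Since $d\mapsto\int_{\Omega_1}d^\top Rd\dd x$ is weakly lower
semicontinuous, the limit superior yields
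$\int_{\Omega_1}A(u)^\top(z-u)\dd x\ge0$. Together, $-A(u)\in\NN_C(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
By Lemma~\ref{lem:legendre}, both \eqref{eq:ND} and \eqref{eq:legendre}
hold. Choose $0<\varepsilon\le\eta/(\norm{f''(\bar u)}+\beta)$ such that
$\norm{f''(z)-f''(\bar u)}\le\beta/8$ on $B_\varepsilon(\bar u)$. For
$u\in C\cap B_\varepsilon(\bar u)$ and $d:=u-\bar u$, we have
\[
f'(\bar u)d+f''(\bar u)d^2\ge\beta\norm{d}^2.
\]
If $f'(\bar u)d\le\eta\norm{d}$, this follows from \eqref{eq:SSC} and
$f'(\bar u)d\ge0$. Otherwise, it follows from the bound on $\varepsilon$.

For (a), we set $A(u):=f'(u)-p$. For (b), we set
\[
A(u):=f'(z)+f''(z)(u-z),\qquad p:=f'(\bar u)-f'(z)-f''(z)(\bar u-z),
\]
and note that $\norm{p}\le\frac\beta4\norm{z-\bar u}<\beta\varepsilon/2$. In
both cases, $u\mapsto A(u)-R(u-\bar u)$ is completely continuous, and $A(u)$
differs from $f'(\bar u)+f''(\bar u)d-p$ by at most $\frac\beta8\norm{d}$ in
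norm. Hence,
\[
\dual{A(u)}{d}\ge\tfrac\beta2\norm{d}^2-\norm{p}\norm{d}.
\]
The right-hand side is positive for $\norm{d}=\varepsilon$, so
Proposition~\ref{prop:existence} provides a stationary point in
$B_\varepsilon(\bar u)$. Every such point satisfies $\dual{A(u)}{d}\le0$
and, therefore, $\norm{d}\le2\beta^{-1}\norm{p}$.
\end{proof}

\begin{remark}
For $m=2$, the theorem does not extend to local minimizers. To see this, we
adapt the example of \cite{Wachsmuth2022}. Take $U=[0,\infty)^2$, an
injective compact operator $S$ on $L^2(0,1)$ and the objective
\[
\tfrac12\norm{u_1+u_2-h}^2+\dual{u_1}{u_2}+\tfrac12\norm{S(u_1-u_2)}^2.
\]
For $h=0$, the SSC holds at $0$. Suppose that $u$ is a local minimizer for
some $h>0$, and let $q:=S^*S(u_1-u_2)$. By needle variations, $u(x)$
minimizes $\frac12(v_1+v_2-h)^2+v_1v_2+q(x)(v_1-v_2)$ over $v\in U$ for
a.a.\ $x$. Exchanging $v_1$ and $v_2$ shows $q\,(u_1-u_2)\le0$, and
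integration gives $u_1=u_2$ and $q=0$. But for $q(x)=0$, the only minimizers
are $(h,0)$ and $(0,h)$.
\end{remark}

\section{Counterexample}\label{sec:example}
We now show that both assertions of Theorem~\ref{thm:positive} can fail for
$m=3$. For $n\ge0$, let $\ell_n:=2^{-n-1}$ and $I_n:=(\ell_n,2\ell_n)$. The
translations
\[
\tau_j(x):=x+j\ell_n,\qquad x\in I_n,\quad n\ge1,\quad j=1,2,
\]
map $I_n$ onto the left ($j=1$) and the right ($j=2$) half of $I_{n-1}$.
Thus, almost every point of $(0,1)$ equals $\tau_j(x)$ for exactly one pair
$(j,x)$. We take
\[
X:=L^2(0,1;\R^3),\qquad C:=\{u\in X\mid u_1,u_2,u_3\ge0\text{ a.e.}\},
\]
and define bounded linear operators $T\colon X\to L^2(0,1)$ and
$S\colon L^2(0,1)\to L^2(0,1)$ by
\begin{align*}
(Tu)(\tau_j(x))&:=(u_1-u_2)(\tau_j(x))+2u_j(x),
&&x\in(0,\tfrac12),\ j=1,2,\\
(Sr)(x)&:=\int_{\ell_n}^x r(\xi)\dd\xi,&&x\in I_n,\ n\ge0.
\end{align*}
The operator $S$ is injective, and it is compact because its integral kernel
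is bounded. For $h\in\R$, the objective is
\begin{equation}\label{eq:fh}
f_h(u):=\tfrac12\norm{u_1+u_2+u_3-h}^2+\dual{u_1}{u_2}
+\tfrac18\norm{S(Tu-h)}^2.
\end{equation}
This is a linear-quadratic control problem. Its scalar state $y=S(Tu-h)$
solves $y'=Tu-h$, which involves present and delayed controls, and is reset
to zero at the times $\ell_n$. It is of the form \eqref{eq:P} with
\[
R=\begin{pmatrix}1&2&1\\2&1&1\\1&1&1\end{pmatrix},
\qquad g''=\tfrac14T^*S^*ST.
\]
The adjoints are given by
\[
(S^*y)(x)=\int_x^{2\ell_n}y(\xi)\dd\xi\quad(x\in I_n),
\qquad
T^*q=(q+2q_1,\,-q+2q_2,\,0),
\]
where $q_j:=q\circ\tau_j$ on $(0,\frac12)$ and $q_j:=0$ on $I_0$. The
parameter $h$ acts as a linear perturbation, since
\[
f_h(u)=f_0(u)-h\dual{p_0}{u}+f_h(0),
\qquad p_0:=(1,1,1)+\tfrac14T^*S^*S1.
\]
From $0\le S^*S1\le\frac18$, we see that all components of $p_0$ are
positive.

The SSC holds for $f_0$ at $\bar u=0$ with $\beta=1$. Indeed, $f_0'(0)=0$,
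and every $d\in\TT_C(0)=C$ satisfies
\begin{equation}\label{eq:copositive}
2f_0(d)=f_0''(0)d^2
=\norm{d_1+d_2+d_3}^2+2\dual{d_1}{d_2}+\tfrac14\norm{STd}^2\ge\norm{d}^2.
\end{equation}
In particular, $0$ is the unique global minimizer of $f_0$ on $C$.

Now let $h>0$ and suppose that $u\in C$ is a stationary point of $f_h$. We
abbreviate
\[
v:=u_1-u_2,\qquad s:=u_1+u_2+u_3-h,\qquad r:=Tu-h,\qquad q:=\tfrac14S^*Sr.
\]
The components of $f_h'(u)$ are
\[
\mu_1=s+u_2+q+2q_1,\qquad\mu_2=s+u_1-q+2q_2,\qquad\mu_3=s,
\]
and stationarity means
\begin{equation}\label{eq:KKT}
\mu_i\ge0,\qquad u_i\ge0,\qquad\mu_iu_i=0
\qquad\text{a.e.\ on }(0,1),\quad i=1,2,3.
\end{equation}
The restriction of the adjoint state $q$ to $I_n$ belongs to
$H^2(I_n)\subset C^1(\overline{I_n})$ and satisfies
\begin{equation}\label{eq:adjoint}
q''=-\tfrac14r,\qquad q'(\ell_n)=0,\qquad q(2\ell_n)=0.
\end{equation}

Our first goal is to prove $q=0$. Set $a_n:=\sup_{I_n}\abs{q}$ and
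$a_{-1}:=0$. Then $a_n\le\norm{r}$, and $\abs{q_j}\le2a_{n-1}$ on $I_n$. At
points of $I_n$ with $u_j>0$, $j\in\{1,2\}$, the equation $\mu_j=0$ gives
$s\le a_n+2a_{n-1}$. Since $u_j\le h+s$, we obtain
\begin{equation}\label{eq:upper}
0\le u_j\le h+a_n+2a_{n-1}\qquad\text{a.e.\ on }I_n,\quad j=1,2.
\end{equation}
Next, consider a point of $I_n$ with $q>2a_{n-1}$. Because $s=\mu_3\ge0$, we
have $\mu_1>0$ and thus $u_1=0$. Now $\mu_2\ge0$ forces $s>0$, so that
$u_3=0$ and $u_2=h+s>h$. Hence, $v<-h$. In the same way, $q<-2a_{n-1}$
implies $v>h$. We insert this into the definition of $r$ and estimate the
delayed control by \eqref{eq:upper} on $I_{n+1}$. Almost everywhere on
$I_n$, this yields
\begin{align*}
q>2a_{n-1}\quad&\Rightarrow\quad r\le2a_{n+1}+4a_n,\\
q<-2a_{n-1}\quad&\Rightarrow\quad r\ge0.
\end{align*}
In view of \eqref{eq:adjoint}, it follows that
\begin{equation}\label{eq:semiconvex}
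\abs{q}''\ge-\tfrac12(a_{n+1}+2a_n)
\qquad\text{a.e.\ on }\{x\in I_n\mid\abs{q(x)}>2a_{n-1}\}.
\end{equation}
We claim that
\begin{equation}\label{eq:recursion}
a_n\le2a_{n-1}+\tfrac1{16}(a_{n+1}+2a_n)\qquad\forall n\ge0.
\end{equation}
We may assume $a_n>2a_{n-1}$. Let $x_0$ maximize $\abs{q}$ on
$\overline{I_n}$. The boundary conditions in \eqref{eq:adjoint} show that
$x_0<2\ell_n$ and $q'(x_0)=0$, and that there is a smallest
$x_1\in(x_0,2\ell_n]$ with $\abs{q(x_1)}=2a_{n-1}$. Integrating
\eqref{eq:semiconvex} twice over $(x_0,x_1)$ gives
\[
2a_{n-1}\ge a_n-\tfrac14(x_1-x_0)^2(a_{n+1}+2a_n).
\]
Since $x_1-x_0\le\frac12$, this proves \eqref{eq:recursion}. The number
$b:=\sup_n4^{-n}a_n$ is finite, and \eqref{eq:recursion} implies
\[
b\le\tfrac12b+\tfrac1{16}(4b+2b)=\tfrac78b.
\]
Therefore, $q=0$. From $\norm{Sr}^2=4\dual{q}{r}=0$, we also get $r=0$.

With $q=0$, the conditions \eqref{eq:KKT} give $s\ge0$ and
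\[
0=\mu_1u_1+\mu_2u_2+\mu_3u_3=s(s+h)+2u_1u_2.
\]
Thus, $s=0$ and $u_1u_2=0$. This means $u_1=v^+:=\max\{v,0\}$,
$u_2=v^-:=\max\{-v,0\}$ and $\abs{v}\le h$. The equation $r=0$ becomes
\begin{equation}\label{eq:alspach}
v\circ\tau_1=h-2v^+,\qquad v\circ\tau_2=h-2v^-
\qquad\text{a.e.\ on }(0,\tfrac12).
\end{equation}
This rule, which produces $v|_{I_{n-1}}$ from $v|_{I_n}$, is the announced
variant of Alspach's map.

Our second goal is to show that no measurable $v$ with $\abs{v}\le h$ solves
\eqref{eq:alspach}. Let $E:=\{\abs{v}<h\}$. Up to null sets, $\tau_1(x)\in E$
holds if and only if $0<v(x)<h$, and $\tau_2(x)\in E$ holds if and only if
$-h<v(x)<0$. Since the $\tau_j$ are translations on $I_n$, we get
$\abs{E\cap I_{n-1}}\le\abs{E\cap I_n}$. By induction,
$\abs{E\cap I_n}\le\abs{I_k}=\ell_k$ for all $k\ge n$. Hence, $E$ is a null
set, i.e.,
\begin{equation}\label{eq:bangbang}
\abs{v}=h\qquad\text{a.e.\ on }(0,1).
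\end{equation}
Now \eqref{eq:alspach} reduces to the Thue--Morse type rule
\[
v\circ\tau_1=-v,\qquad v\circ\tau_2=v.
\]
In particular, the integrals of $v$ over the two halves of $I_n$ cancel, so
$\int_{I_n}v\dd x=0$ for every $n$. Each dyadic interval $J\subset I_n$ of
length $\ell_{n+k}$ is the image of $I_{n+k}$ under a composition of $k$
maps from $\{\tau_1,\tau_2\}$. Consequently,
\[
\int_Jv\dd x=\pm\int_{I_{n+k}}v\dd x=0.
\]
This implies $v=0$ a.e.\ and contradicts \eqref{eq:bangbang}. Thus, $f_h$
has no stationary point on $C$.

Finally, we turn to the SQP method and consider
\[
\hat f(u):=f_0(u)+\tfrac13\dual{p_0}{u}^3.
\]
This function is again of the form \eqref{eq:P}. It has the same first and
second derivatives at $0$ as $f_0$, and $\hat f\ge f_0$ on $C$. Let
$z\in C\setminus\{0\}$, so that $\sigma:=\dual{p_0}{z}>0$. Suppose that $u$
is stationary for the subproblem \eqref{eq:QP} of $\hat f$ at $z$. The
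gradient of this subproblem at $u$ is
\[
f_0'(u)-hp_0=f_h'(u)\qquad\text{with}\quad h:=\sigma^2-2\sigma\dual{p_0}{u}.
\]
Hence, $u$ is stationary for $f_h$, which requires $h\le0$. Testing with
$0\in C$ and using \eqref{eq:copositive}, we find
$\norm{u}^2\le h\dual{p_0}{u}\le0$. Then $u=0$ and $h=\sigma^2>0$, a
contradiction. We collect what has been proved.

\begin{theorem}\label{thm:example}
Let $m=3$ and $U=[0,\infty)^3$. The quadratic function $f_0$ and the cubic
function $\hat f$ are of the form \eqref{eq:P}. For both, $\bar u=0$ is the
unique global minimizer on $C$ and satisfies the SSC with $\beta=1$.
\begin{enumerate}
\item[(a)] For every $h>0$, the function $f_0-h\dual{p_0}{\cdot}$ has no
stationary point on $C$.
\item[(b)] For every $z\in C\setminus\{0\}$, the SQP subproblem of $\hat f$
at $z$ has no stationary point.
\end{enumerate}
\end{theorem}

Adding $\frac12\norm{u_i}^2$ for $i=4,\dots,m$ gives examples for all
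$m\ge3$. Thus, in the class \eqref{eq:P}, the SSC guarantees stationary
points for all small linear perturbations if and only if $m\le2$. The
degeneracy of $R$ is essential in the example. The matrix $R+\delta I$ is
nondegenerate for all small $\delta>0$, so Theorem~\ref{thm:positive}
applies after adding $\frac\delta2\norm{u}^2$ to $f_0$. The construction
also uses the delays in $T$. We do not know whether there is an example
governed by finitely many ordinary differential equations without delay.

\begin{thebibliography}{99}
\small
\bibitem{Alspach1981}
D.~E. Alspach.
A fixed point free nonexpansive map.
\emph{Proc. Amer. Math. Soc.} 82 (1981), 423--424.

\bibitem{Alt1990}
W.~Alt.
The Lagrange--Newton method for infinite-dimensional optimization problems.
\emph{Numer. Funct. Anal. Optim.} 11 (1990), 201--224.

\bibitem{BG1989}
R.~Bielawski and L.~G\'orniewicz.
A fixed point index approach to some differential equations.
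In: \emph{Topological Fixed Point Theory and Applications},
Lecture Notes in Math. 1411, Springer, 1989, 9--14.

\bibitem{Bonnans1994}
J.~F. Bonnans.
Local analysis of Newton-type methods for variational inequalities and
nonlinear programming.
\emph{Appl. Math. Optim.} 29 (1994), 161--186.

\bibitem{BonnansShapiro2000}
J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}.
Springer, 2000.

\bibitem{BressanColombo1988}
A.~Bressan and G.~Colombo.
Extensions and selections of maps with decomposable values.
\emph{Studia Math.} 90 (1988), 69--86.

\bibitem{CasasMateos2025}
E.~Casas and M.~Mateos.
Quadratic convergence of an SQP method for some optimization problems with
applications to control theory.
arXiv:2505.22750, 2025.

\bibitem{CDK2018}
R.~Cibulka, A.~L. Dontchev and A.~Y. Kruger.
Strong metric subregularity of mappings in variational analysis and
optimization.
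\emph{J. Math. Anal. Appl.} 457 (2018), 1247--1282.

\bibitem{Murty1972}
K.~G. Murty.
On the number of solutions to the complementarity problem and spanning
properties of complementary cones.
\emph{Linear Algebra Appl.} 5 (1972), 65--108.

\bibitem{Tsirelson1975}
B.~S. Tsirelson.
An example of a stochastic differential equation having no strong solution.
\emph{Theory Probab. Appl.} 20 (1975), 416--418.

\bibitem{Wachsmuth2022}
G.~Wachsmuth.
Non-existence of perturbed solutions under a second-order sufficient
condition.
arXiv:2208.12115, 2022.
\end{thebibliography}
\end{document}
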